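# THE STEEPEST DESCENT SYSTEM WITH A SLOW CONTROL. AN ELEMENTARY PROOF OF CABOT'S THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi_0,\Phi_1:\mathbb R^n\to\mathbb R$ be of class $\mathcal C^1$, with $\Phi_0$ quasi-convex and $\Phi_1$ strictly quasi-convex in the differential sense (pseudo-convex). Let $S$ be the critical set of $\Phi_0$, and suppose that $\emptyset\ne\operatorname{argmin}_S\Phi_1\subset\operatorname{argmin}\Phi_0$. Consider the system

$$(SDC)\qquad \dot x(t)+\nabla\Phi_0(x(t))+\varepsilon(t)\nabla\Phi_1(x(t))=0,$$

where $\varepsilon\ge0$ is continuous, tends to $0$ and is not integrable. Under some further hypotheses, Cabot proved that $d(x(t),\operatorname{argmin}_S\Phi_1)\to0$ along every bounded trajectory. We give a short proof consisting of a sign property, one open covering and one integration. It needs no energy estimate and no differentiation of the distance function. It also shows that the further hypotheses (a monotone Lipschitz control, locally Lipschitz gradients, lower bounds on the potentials) can be dropped.

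**Mathematics Subject Classification.** 34D05, 37N40, 26B25.

**Keywords and phrases.** Steepest descent, slow control, hierarchical minimization, quasi-convex function.

## INTRODUCTION

Given two smooth functions $\Phi_0,\Phi_1$ on a real Hilbert space $H$, consider the problem

$$(\mathcal P)\qquad \min\{\Phi_1(y),\ y\in S\},\qquad S:=\{y\in H,\ \nabla\Phi_0(y)=0\},$$

and call $C$ its solution set. In $(SDC)$, the field $-\nabla\Phi_0$ drives the state toward $S$, and the vanishing term $-\varepsilon(t)\nabla\Phi_1$ selects among the points of $S$. The main theorem of Cabot [6, Th. 2.1] says that this selection succeeds for bounded trajectories in $\mathbb R^n$, provided that $\int_0^{+\infty}\varepsilon=+\infty$ and the data satisfy the hypotheses recalled in Sections 1 and 2.

The case where $\Phi_0$ is convex and $\Phi_1=|\cdot|^2/2$ had been treated by Attouch and Cominetti [2], and by Attouch and Czarnecki [3] for a second-order system. Cabot's proof extends that of [3] and has three stages.

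- It shows that $\nabla\Phi_0(x(t))\to0$. This takes an energy function, an $L^2$ bound on $\dot x$, the Lipschitz continuity of $\dot x$ and a lemma of Barbalat type.
- It shows that $C$ is convex, in order to differentiate $d(x(t),C)^2$ through the projection $P_C$.
- It examines three regimes for the sign of $\langle P_C(x(t))-x(t),\nabla\Phi_1(x(t))\rangle$, with an extraction of subsequences in each.

The later work closest to this theorem concerns convex data. For discrete schemes with a non-increasing control, see Cabot [7], Solodov [14] and Latafat, Themelis, Villa and Patrinos [10]. In continuous time, Attouch and Czarnecki [4, Sect. 5] use inf-compactness to remove a growth condition on the parameter; see also the earlier paper of Baillon and Cominetti [5] on non-autonomous subgradient flows. The convex theory rests on the inequality $\langle\nabla\Phi_0(y),y-z\rangle\ge\Phi_0(y)-\Phi_0(z)$, which fails for quasi-convex functions. We know of no proof other than the original one that covers the whole of [6, Th. 2.1].

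The proof given here avoids all three stages. It starts from a fact that does not involve the dynamics: at a point $y\notin C$, the vector $-\nabla\Phi_0(y)-\varepsilon\nabla\Phi_1(y)$ points strictly toward any given $z\in C$ once $\varepsilon>0$ is small. Compactness makes this uniform. It then suffices to integrate the derivative of $|x(t)-z|^2$ for a *fixed* point $z$.

Each ingredient has a classical ancestor. The strict gradient inequality for a quasi-convex function at a non-critical point goes back to Arrow and Enthoven [1]; see also Crouzeix and Ferland [8]. The compactness step follows the pattern of the Finsler–Debreu lemma on quadratic forms [9]. Nurminski [12, Lem. 1] proves a similar uniform orientation property for a penalized monotone variational inequality with a unique solution. Going back to the last visit of a set is customary for subgradient methods [13], and it also occurs in [6, Claim 4.4]. Our contribution is to combine these devices so that no preliminary study of the trajectory is needed.

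Section 1 fixes the hypotheses and the terminology. Section 2 states the theorem. Section 3 contains the complete proof, which uses no result from the works just cited.

## 1. GENERAL SETTING

### 1.1. Standing hypotheses

Throughout, $H$ is a real Hilbert space and

$$(\mathcal H')\qquad\begin{cases}\Phi_0,\Phi_1:H\to\mathbb R\ \text{ are of class }\mathcal C^1;\\ \varepsilon:\mathbb R_+\to\mathbb R_+\ \text{ is continuous and }\ \lim_{t\to+\infty}\varepsilon(t)=0.\end{cases}$$

A *trajectory* is a $\mathcal C^1$ map $x:\mathbb R_+\to H$ that solves $(SDC)$.

The hypotheses $(\mathcal H)$ of [6] imply $(\mathcal H')$. They also require that $\Phi_0,\Phi_1$ be bounded from below, with gradients that are Lipschitz on bounded sets, and that $\varepsilon$ be $\mathcal C^1$, non-increasing and Lipschitz. We need no separate global existence result, since a bounded maximal solution in $\mathbb R^n$ is automatically defined on all of $\mathbb R_+$.

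### 1.2. Quasi-convex functions

A function $f:H\to\mathbb R$ is *quasi-convex* when each of its sublevel sets is convex. If $f$ is also differentiable, then for all $y,z\in H$,

$$f(z)\le f(y)\ \Longrightarrow\ \langle\nabla f(y),y-z\rangle\ge0.\tag{1.1}$$

Indeed, $f(y+\lambda(z-y))-f(y)\le0$ for $\lambda\in(0,1]$, and we divide by $\lambda$ and let $\lambda\to0$.

Following [6, Sect. 2.1], a differentiable quasi-convex function is *strictly quasi-convex* when, for all $y,z\in H$,

$$f(z)<f(y)\ \Longrightarrow\ \langle\nabla f(y),y-z\rangle>0.\tag{1.2}$$

Property (1.2) is also known as pseudo-convexity [11]. Every differentiable convex function has it.

**Remark 1.1.** Elsewhere, strict quasi-convexity often means that $f<\max\{f(y),f(z)\}$ on the open segment between any two distinct points $y,z$. That condition does not imply (1.2), and it would not suffice for the theorem. Take $H=\mathbb R$, $\Phi_0=0$ and $\Phi_1(y)=3y^4+4y^3$. Since $\Phi_1'(y)=12y^2(y+1)$, the segment condition holds and $C=\{-1\}$, yet $x\equiv0$ is a trajectory. Property (1.2) is the one stated and used in [6].

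## 2. MINIMIZATION OF $\Phi_1$ OVER $S$ UNDER A SLOW CONTROL

**Theorem 2.1.** *Suppose that $(\mathcal H')$ holds, and set $S:=\{y\in H,\ \nabla\Phi_0(y)=0\}$ and $C:=\operatorname{argmin}_S\Phi_1$. Suppose that*

- *$\Phi_0$ is quasi-convex;*
- *$\Phi_1$ satisfies (1.2), and $\emptyset\ne C\subset\operatorname{argmin}\Phi_0$;*
- *$\int_0^{+\infty}\varepsilon(t)\,dt=+\infty$.*

*Let $x(\cdot)$ be a trajectory with relatively compact range; for $H=\mathbb R^n$, this means a bounded trajectory. Then*

1. *$\lim_{t\to+\infty}d(x(t),C)=0$;*
2. *$\lim_{t\to+\infty}\Phi_0(x(t))=\min\Phi_0$;*
3. *$\lim_{t\to+\infty}\Phi_1(x(t))=\min_S\Phi_1$.*

*In particular, $x(t)\to p$ when $C=\{p\}$.*

The proof is in Section 3. Taking $H=\mathbb R^n$ and assuming $(\mathcal H)$, one recovers [6, Th. 2.1] in full. As in that theorem, $C$ may be unbounded, and $S$ may contain points that do not minimize $\Phi_0$.

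**Corollary 2.2.** *Suppose that $(\mathcal H')$ holds with $H=\mathbb R^n$, that $\Phi_0$ and $\Phi_1$ are convex, and that $\int_0^{+\infty}\varepsilon=+\infty$. If the set $C$ of minimizers of $\Phi_1$ over $\operatorname{argmin}\Phi_0$ is non-empty, then $d(x(t),C)\to0$ along every bounded trajectory.*

*Proof.* By convexity, $S=\operatorname{argmin}\Phi_0$, the function $\Phi_0$ is quasi-convex and $\Phi_1$ satisfies (1.2). So Theorem 2.1 applies. $\square$

## 3. PROOF OF THE MAIN RESULT

For $y,z\in H$, set

$$a(y,z):=\langle\nabla\Phi_0(y),y-z\rangle,\qquad b(y,z):=\langle\nabla\Phi_1(y),y-z\rangle.$$

Both functions are continuous.

**Claim 3.1.** *If $y\notin C$ and $z\in C$, then either $a(y,z)>0$, or else $a(y,z)=0$ and $b(y,z)>0$.*

*Proof.* Put $g:=\nabla\Phi_0(y)$. If $g=0$, then $a(y,z)=0$ and $y\in S\setminus C$. Hence $\Phi_1(z)<\Phi_1(y)$, and (1.2) gives $b(y,z)>0$.

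If $g\ne0$, then $y$ does not minimize $\Phi_0$, whereas $z$ does. By continuity, $\Phi_0(z+rg)\le\Phi_0(y)$ for some $r>0$. Then (1.1) gives $\langle g,y-z-rg\rangle\ge0$, that is, $a(y,z)\ge r|g|^2>0$. $\square$

**The covering.** Choose a compact set $B$ that contains the trajectory and a point of $C$. The set $C=S\cap\{\Phi_1=\min_S\Phi_1\}$ is closed, so $Z:=C\cap B$ is compact and non-empty. We shall prove that the continuous function $D(t):=d(x(t),Z)$ tends to $0$.

Fix $\delta>0$ and consider the compact set

$$K:=\{y\in B,\ d(y,Z)\ge\delta\}\times Z.$$

Claim 3.1 applies to every pair in $K$. It shows that the relatively open sets

$$U_k:=\{(y,z)\in K,\ \ k\,a(y,z)+b(y,z)>1/k\},\qquad k=1,2,\dots,$$

increase with $k$ and cover $K$. Hence $K=U_k$ for some $k$.

Choose $T$ such that $k\,\varepsilon(u)\le1$ for all $u\ge T$. Let $u\ge T$ satisfy $D(u)\ge\delta$, and let $z\in Z$. Then $(x(u),z)\in K$. Evaluating $a$ and $b$ at this pair and using $a\ge0$, we get

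$$\frac12\frac{d}{du}|x(u)-z|^2=-a-\varepsilon(u)\,b\ \le\ -\varepsilon(u)\,(ka+b)\ \le\ -\frac{\varepsilon(u)}{k}.\tag{3.1}$$

**The integration.** Suppose that $t\ge T$ and $D(t)>\delta$. Let $s$ be the smallest number in $[T,t]$ such that $D\ge\delta$ on $[s,t]$, and let $z$ be a point of $Z$ nearest to $x(s)$. Integrating (3.1) over $[s,t]$ gives

$$\delta^2<D(t)^2\le|x(t)-z|^2\le D(s)^2-\frac2k\int_s^t\varepsilon(u)\,du.\tag{3.2}$$

In particular $D(s)>\delta$. Since $D$ is continuous and $s$ is minimal, this forces $s=T$. Then (3.2) yields

$$\int_T^t\varepsilon(u)\,du\le\frac k2\,D(T)^2.$$

As $\int_0^{+\infty}\varepsilon=+\infty$, this inequality fails for all large $t$. Hence $D(t)\le\delta$ for all large $t$. Since $\delta$ was arbitrary, $D(t)\to0$.

Assertion 1 follows because $Z\subset C$. The functions $\Phi_0$ and $\Phi_1$ are uniformly continuous on $B$, and on $Z$ they equal $\min\Phi_0$ and $\min_S\Phi_1$ respectively. This gives assertions 2 and 3. $\square$

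**Remark 3.2.** The integer $k$ depends only on $\Phi_0$, $\Phi_1$, $B$ and $\delta$. Under the hypotheses of Theorem 2.1, the proof therefore gives a bound valid for all trajectories contained in $B$: if $\varepsilon\le1/k$ on $[T,+\infty)$, then

$$d(x(t),C)^2\le\max\Big\{\delta^2,\ (\operatorname{diam}B)^2-\frac2k\int_T^t\varepsilon(u)\,du\Big\}\qquad\text{for all }t\ge T.$$
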